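\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\fc}{\mathsf{c}}
\newcommand{\fg}{\mathsf{g}}
\newcommand{\ft}{\mathsf{t}}
\newcommand{\fm}{\mathsf{m}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\op}{\mathrm{op}}
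\newcommand{\RS}{\mathrm{RS}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1 --}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\im}{Im}

\title{Anisotropic Matrix Sensing:\\ Correlated Data, General Spectra, and Noiseless Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix sensing asks for the reconstruction of a $d\times d$ matrix from order $d^2$ of its projections, each seen through a scalar channel. For rotationally-invariant signals of extensive rank, Xu, Maillard, Zdeborov\'a and Krzakala proved a replica-symmetric formula for the mutual information and the optimal error. They assume isotropic sensing matrices, a strongly convex potential, and additive Gaussian noise.

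We prove the formula for data with a general covariance, for every limiting spectrum with finite variance, and for general output channels. It involves the mutual information of an anisotropic denoising problem, whose limit we compute in three cases: $(a)$ every spectrum with identity covariance, $(b)$ Wishart signals of any aspect ratio with any covariance, and $(c)$ strongly convex potentials with any covariance. We also prove the formula for the optimal error with exactly noiseless labels. For every spectrum $\mu_0$ and every covariance, perfect recovery sets in at $n/d^2=\frac12(1-\sum_x\mu_0(\{x\})^2)$. As an application, we obtain the Bayes-optimal learning curve of extensive-width quadratic networks with correlated Gaussian inputs, with or without label noise.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting of the problem}

We study the estimation of a symmetric matrix $S^\star\in\RR^{d\times d}$, drawn from a rotationally-invariant prior $P_0$, from $n$ conditionally independent labels
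\begin{equation}\label{eq:model}
Y_\mu\sim P_\out(\cdot\,|Z_\mu),\qquad Z_\mu=\Tr[\Phi_\mu S^\star]+b_d(S^\star),\qquad \Phi_\mu=C^{1/2}X_\mu C^{1/2}.
\end{equation}
The symmetric matrices $X_\mu$ are i.i.d., isotropic and independent of $S^\star$, and $C$ is a covariance matrix. The main example is $\Phi=(xx^\top-C)/\sqrt d$ with $x\sim\mathcal N(0,C)$. The offset $b_d$ is asymptotically negligible. It is zero in matrix sensing proper, and we include it so that quadratic networks are exact instances of eq.~\eqref{eq:model}.

The statistician observes $\cD=\{Y_\mu,\Phi_\mu\}_{\mu\le n}$ and knows the model, including $C$. We let $d\to\infty$ with $n/d^2\to\alpha>0$, and look for the limits of the mutual information and of the minimal mean-square error (MMSE).

\para{Whitening} We have $\Tr[\Phi_\mu S^\star]=\Tr[X_\mu T^\star]$, where
\[
T^\star\coloneqq C^{1/2}S^\star C^{1/2}.
\]
The error on $T^\star$ therefore governs the prediction of a new label. Whitening does not reduce the problem to the isotropic one, because the law of $T^\star$ is not rotationally invariant.

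\subsection{Motivations and related work}

The closest work is \cite{XMZK25}, which proves the replica-symmetric formula for $C=I_d$. Its prior is a one-matrix Gibbs measure satisfying a strong convexity condition, which excludes for instance square Wishart matrices. Its labels must contain Gaussian noise of positive variance. The formula had been predicted for Wishart priors in \cite{MTM24}, together with a noiseless learning curve and a perfect recovery threshold. These last two predictions do not follow from the noisy theorem, as they require exchanging the limits of large dimension and vanishing noise. Correlated Gaussian inputs in extensive-width networks are considered in \cite{BCN25} by non-rigorous methods. We know of no earlier rigorous formula for eq.~\eqref{eq:model} at extensive rank with $C\neq I_d$.

The prior enters through a denoising problem. For invariant signals and isotropic noise, this problem is solved by eigenvalue shrinkage \cite{BABP16,MKMZ22,PBM24,Sem24}, which can be read as a free conditional expectation \cite{FNS24}. Entrywise non-Gaussian channels are studied in \cite{YD26}, and heteroscedastic noise at finite rank in \cite{GKKZ22,ZM24}. Here the noise is heteroscedastic and the rank is extensive. Our treatment of convex potentials follows the Langevin approach of \cite{GS09}, and the principle, established in \cite{Jek19}, that conditional expectations in convex matrix models converge to free ones.

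Several other ideas come from earlier work. Adding one sample at a time and using a conditional central limit theorem (CLT) is the strategy of \cite{RP19} for linear regression. We combine it with a discrete form of the adaptive interpolation and with the overlap concentration argument of \cite{BM19,BKM19}. The lower bound on the overlap adapts \cite[Section~5.3]{BKM19}. Thresholds given by a dimension are classical in compressed sensing \cite{WV12,RSB15}, and ours is half of Voiculescu's free entropy dimension \cite[II]{Voi}. The noiseless estimates are modelled on the Fourier proof of the projection theorem \cite{Kau68}.

\subsection{Main contributions}

First, we prove the replica-symmetric formula for eq.~\eqref{eq:model} without isotropy, convexity or Gaussian noise (Theorems~\ref{thm:MI} and~\ref{thm:MMSE}), and we compute its denoising term (Theorem~\ref{thm:den}). For Wishart signals this term is given by two scalar equations, whatever the covariance. Second, we extend the formula for the MMSE to noiseless labels, and locate the perfect recovery threshold for every spectrum and covariance (Theorem~\ref{thm:noiseless}). Together these results solve the quadratic network with correlated inputs (Corollary~\ref{cor:nn}).

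We do not prove that the denoising term converges when $C\neq I_d$ and the spectrum is neither Marchenko--Pastur nor that of a strongly convex potential. In that case the formulas hold along every subsequence on which this term converges, and the threshold holds along the full sequence. We treat only symmetric matrices.

\subsection{Notations}

We write $\tr=d^{-1}\Tr$, $(A,B)=\tr[A^\top B]$ and $|A|^2=(A,A)$. The empirical spectral law of a symmetric matrix $A$ is $\mu_A$. The letter $G$ denotes a $\GOE(d)$ matrix, with entries of variance $(1+\delta_{ij})/d$, independent of everything else. We set $\Sigma(\mu)=\iint\log|x-y|\,\mu(\rd x)\mu(\rd y)$ and $\mu_t=\mu_0\boxplus\sigma_t$, where $\sigma_t$ is the semicircle law of variance $t$. Wasserstein distances are denoted $W_p$. Constants $K$ are independent of $d$ and may change between occurrences.

\section{Main results and applications}

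\subsection{Assumptions}

\begin{assumption}[Prior]\label{as:prior}
$P_0$ is invariant under orthogonal conjugation, and $\EE\,W_2(\mu_{S^\star},\mu_0)^2\to0$ for some law $\mu_0\ne\delta_0$ with finite second moment. Moreover $b_d(S^\star)\to0$ in probability.
\end{assumption}

The eigenvalues need not have a joint density, and $\mu_0$ may have atoms, gaps or unbounded support.

\begin{assumption}[Data]\label{as:data}
$C$ is deterministic, its spectrum lies in a fixed interval $[c_-,c_+]\subset(0,\infty)$, and $\mu_C\to\mu_\fc$ weakly. For symmetric $A$ we have $\EE\Tr[XA]^2\le K|A|^2$. For every $M>0$ and every bounded Lipschitz $\psi$,
\[
\sup_{\|A\|_\op\le M}\big|\EE\psi(\Tr[XA])-\EE\psi(\Tr[GA])\big|\to0 .
\]
\end{assumption}

The last condition is the one-dimensional CLT of \cite{XMZK25}. It holds for $X=(uu^\top-I_d)/\sqrt d$ with $u\sim\mathcal N(0,I_d)$ \cite[Lemma~4.8]{MB23}. Let $s_k$ and $c_k$ be the moments of $\mu_0$ and $\mu_\fc$. Asymptotic freeness, applied after truncating the eigenvalues of $S^\star$, gives
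\[
|T^\star|^2\to\rho\coloneqq c_2s_1^2+c_1^2(s_2-s_1^2)>0\qquad\text{in }L^1 .
\]

\begin{assumption}[Channel]\label{as:channel}
$P_\out$ is a Markov kernel from $\RR$ to $\RR$, and $z\mapsto P_\out(\cdot|z)$ is weakly continuous at Lebesgue-almost every point.
\end{assumption}

We call the channel \emph{informative} if $z\mapsto P_\out(\cdot|z)$ is not a.e.\ constant, and \emph{even} if this map is a.e.\ even. For $q\in[0,\rho]$ and independent standard Gaussians $V,W$, let
\[
\Psi(q)\coloneqq I(V;Y),\qquad Y\sim P_\out\big(\cdot\,\big|\sqrt{2q}\,V+\sqrt{2(\rho-q)}\,W\big).
\]
By data processing,
\begin{equation}\label{eq:Psibound}
\Psi(q)\le\tfrac12\log\frac{\rho}{\rho-q}.
\end{equation}

\begin{assumption}[Finite information per label]\label{as:finite}
$\limsup_d I(Z_1;Y_1)\le\Psi(\rho)<\infty$.
\end{assumption}

This holds for finite output alphabets and for the channels of \cite{XMZK25} (Remark~\ref{rem:source}). It will be dropped in Section~\ref{sec:noiseless}.

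\subsection{Limit of the mutual information}

The mutual information of the associated denoising problem is
\[
\iota_d(r)\coloneqq d^{-2}\,I\big(T^\star;\sqrt r\,T^\star+G\big),\qquad r\ge0 .
\]
These functions vanish at $0$ and are concave and uniformly Lipschitz. Every subsequence thus has a further subsequence along which they converge to some function $\iota$. Limits that involve $\iota$ are taken along such a subsequence. In the cases of Theorem~\ref{thm:den}, this is the full sequence. Define
\[
f_\RS(q,r)\coloneqq\alpha\Psi(q)-\iota(r)+\frac{r(\rho-q)}4,\qquad f(q)\coloneqq\inf_{r\ge0}f_\RS(q,r).
\]

\begin{theorem}[Limit of the mutual information]\label{thm:MI}
Under Assumptions~\ref{as:prior}--\ref{as:finite},
\[
\lim_{d\to\infty}\frac1{d^2}I(S^\star;Y|\Phi)=\alpha\Psi(\rho)-\sup_{q\in[0,\rho]}\inf_{r\ge0}f_\RS(q,r).
\]
\end{theorem}

To describe $\iota$ when $\mu_0$ has compact support, take free variables $\fs,\fc,\fg$ with laws $\mu_0,\mu_\fc,\sigma_1$ in a von Neumann algebra with trace $\tau$. Put $\ft=\fc^{1/2}\fs\,\fc^{1/2}$ and
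\begin{equation}\label{eq:freemmse}
\cE(r)\coloneqq\inf_p\big\|\ft-p(\sqrt r\,\ft+\fg,\ \fc)\big\|_{L^2(\tau)}^2,
\end{equation}
where $p$ ranges over non-commutative polynomials.

\begin{theorem}[The denoising term]\label{thm:den}
Under Assumptions~\ref{as:prior} and~\ref{as:data}, $\iota_d$ converges in each of the following cases.
\begin{itemize}
\item[$(a)$] $C=I_d$ and $\mu_0$ is arbitrary. Then $\iota(r)=\frac12\Sigma(\mu_{1/r})+\frac14\log r+\frac18$.

\item[$(b)$] $C$ is arbitrary and $\mu_0$ is the Marchenko--Pastur law of mean $1$ and variance $1/\kappa$, for any $\kappa>0$. Then $\iota(r)=\frac14\int_0^r\cE$, and
\begin{equation}\label{eq:wishart}
\cE(r)=c_2+\frac{c_1^2}{\kappa}-\frac{\kappa^2}{\pi}\int_{\{\im\gamma_0\neq0\}}\frac{(\im\theta(\lambda+i0))^2}{|\im\gamma_0(\lambda+i0)|}\,\rd\lambda .
\end{equation}
Here $\gamma_0,\gamma_1$ are the analytic functions on the upper half-plane that vanish at infinity and solve, for large $|\zeta|$,
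\begin{equation}\label{eq:gamma}
\gamma_k(\zeta)=\int\frac{c^k\,\mu_\fc(\rd c)}{\zeta+\frac{\kappa}{rc}-\frac{\gamma_0(\zeta)}r-c\,\theta(\zeta)}\quad(k=0,1),\qquad\theta\coloneqq\frac{\kappa}{\kappa-\gamma_1}.
\end{equation}

\item[$(c)$] $C$ is arbitrary and $\mu_0$ minimizes $\int\cV\,\rd\mu-\frac12\Sigma(\mu)$, where $\cV:\RR\to(-\infty,\infty]$ is lower semicontinuous, strongly convex, and finite on an interval of positive length. Then $\iota(r)=\frac14\int_0^r\cE$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:MI} with case $(a)$ contains the main theorem of \cite{XMZK25}, whose potential differs from $f_\RS$ by an additive constant. Case $(c)$ extends that theorem to every covariance for the priors $P_0\propto e^{-d\Tr\cV(S)}$.

\begin{remark}
In case $(b)$ the proof also identifies the optimal denoiser. Given $Y'=\sqrt r\,T^\star+G$, one diagonalizes the shifted matrix $Y'/\sqrt r-(\kappa/r)C^{-1}$ and applies the shrinkage function $\kappa\im\theta/\im\gamma_0$ to its eigenvalues.
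\end{remark}

\subsection{Limit of the MMSE}

Let $T$ be a sample from the posterior law of $T^\star$, and set
\[
Q_d\coloneqq(T^\star,T),\qquad\MMSE_d\coloneqq\EE\big|T^\star-\EE[T^\star|\cD]\big|^2 .
\]

\begin{theorem}[Limit of the MMSE]\label{thm:MMSE}
Let Assumptions~\ref{as:prior}--\ref{as:finite} hold, with an informative channel. For all but countably many $\alpha$, the function $f$ has a unique maximizer $q^\star$. Whenever it does, $|Q_d|\to q^\star$ in probability. If in addition the channel is not even, or if $S^\star\succeq0$, then $Q_d\to q^\star$ in probability and
\[
\MMSE_d\to\rho-q^\star .
\]
\end{theorem}

When $|T^\star|^4$ is uniformly integrable, it follows that the normalized MMSE of $T^\star\otimes T^\star$ tends to $\rho^2-(q^\star)^2$. This is the form stated in \cite{XMZK25}.

\subsection{Generalization to noiseless observations}\label{sec:noiseless}

For labels such as $Y=Z$ or $Y=|Z|$ the mutual information is infinite, but the MMSE remains meaningful. Let
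\[
\alpha_\PR\coloneqq\frac12\Big(1-\sum_{x\in\RR}\mu_0(\{x\})^2\Big).
\]

\begin{theorem}[Noiseless MMSE and perfect recovery]\label{thm:noiseless}
Let Assumptions~\ref{as:prior}--\ref{as:channel} hold, with $X\sim\GOE(d)$ or $X=(uu^\top-I_d)/\sqrt d$, $u\sim\mathcal N(0,I_d)$.
\begin{itemize}
\item[$(i)$] For $\alpha<\alpha_\PR$, the conclusions of Theorem~\ref{thm:MMSE} hold for every informative channel, with $f$ maximized over $[0,\rho)$. Moreover $\liminf_d\MMSE_d>0$.
\item[$(ii)$] Let $\alpha>\alpha_\PR$ and $Y=\varphi(Z)$, where $\varphi$ is at most $k$-to-one for some $k<\infty$. Then $|Q_d|\to\rho$ in probability. If the channel is not even, or if $S^\star\succeq0$, then $\MMSE_d\to0$.
\end{itemize}
\end{theorem}

In particular the threshold does not depend on the covariance.

\subsection{Applications}

\para{Quadratic networks with correlated inputs} Let $x_\mu\sim\mathcal N(0,C)$ and $w_k\sim\mathcal N(0,I_d)$ be independent, with $k\le m$ and $m/d\to\kappa\in(0,\infty)$. For $\Delta\ge0$ and independent standard Gaussians $\xi_\mu$, consider
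\[
F(x)=\frac1m\sum_{k=1}^m\frac{(w_k^\top x)^2}{d},\qquad Y_\mu=\sqrt d\,\big(F(x_\mu)-\tr C\big)+\sqrt\Delta\,\xi_\mu .
\]
The optimal test error is $\mathrm{err}_d\coloneqq d\,\EE\big(F(x)-\EE[F(x)|x,\cD]\big)^2$, with $x$ a new input.

\begin{corollary}\label{cor:nn}
Let $C$ be as in Assumption~\ref{as:data}, and let $\cE$ be given by eq.~\eqref{eq:wishart}. Set $\alpha_\PR=\kappa-\kappa^2/2$ if $\kappa\le1$, and $\alpha_\PR=1/2$ otherwise. If $\Delta>0$ or $\alpha<\alpha_\PR$, then for all but countably many $\alpha$,
\[
\mathrm{err}_d\to2\operatorname*{arg\,min}_{0<e\le c_2+c_1^2/\kappa}\Big\{\frac\alpha2\log(\Delta+2e)+\frac14\sup_{r\ge0}\int_0^r(\cE(v)-e)\,\rd v\Big\}.
\]
If $\Delta=0$ and $\alpha>\alpha_\PR$, then $\mathrm{err}_d\to0$.
\end{corollary}

\begin{proof}
This is eq.~\eqref{eq:model} with $S^\star=m^{-1}\sum_kw_kw_k^\top$ and $b_d=\sqrt d\,(\tr T^\star-\tr C)$. Since $\EE b_d^2=2\tr[C^2]/m\to0$, averaging over $x$ gives $\mathrm{err}_d=2\,\MMSE_d+o(1)$. Here $\Psi(\rho-e)=\frac12\log\frac{\Delta+2\rho}{\Delta+2e}$, and the only possible atom of $\mu_0$ is at $0$, with mass $(1-\kappa)_+$. Apply Theorems~\ref{thm:den}$(b)$, \ref{thm:MMSE} and~\ref{thm:noiseless}.
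\end{proof}

The stationarity conditions are $e=\cE(r)$ and $r=4\alpha/(\Delta+2e)$. For $C=I_d$ and $\Delta=0$, the corollary establishes the noiseless predictions of \cite{MTM24}, including at $\kappa=1$. We do not consider the pre-activation noise allowed in \cite{MTM24,XMZK25}.

\section{Sketch of proofs of the main results}

The proofs have three ingredients, which we outline here and prove in the appendices.

\subsection{From sensing to denoising}

The proof in \cite{XMZK25} uses the invariance of the prior, and a Poincar\'e inequality for its eigenvalues, to bound the variance of the free entropy by $O(d^{-2})$. We add the samples one at a time instead. Once the overlap concentrates at $q$, the one-dimensional CLT shows that a new label carries information $\Psi(\rho)-\Psi(q)+o(1)$. This requires only a variance $o(1)$, which follows from the concentration of Haar measure for any $C$ and any spectrum. No separate universality argument is needed. See Appendices~\ref{app:MI} and~\ref{app:MMSE}.

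\subsection{Anisotropic denoising}

A Wishart law with covariance $C$ is an invariant measure multiplied by $e^{-\frac m2\Tr[C^{-1}T]}$. The exponent is linear in $T$, so it can be absorbed into the Gaussian observation. The posterior mean is then the gradient of an invariant convex function of a single matrix, and its eigenvalues are ordered like those of that matrix. This monotonicity turns the weak convergence given by asymptotic freeness into strong convergence. For convex potentials, we approximate the posterior mean by finitely many Langevin steps. See Appendix~\ref{app:den}.

\subsection{Removing the noise}

We show that exact labels improve little on finely quantized ones. An orbit of the orthogonal group gives mass at most about $\eps^{\alpha_\PR d^2}$ to a ball of radius $\eps$, at every scale $\eps$. For $\alpha<\alpha_\PR$, it follows that two posterior samples stay apart even given exact measurements. The predictive law of a new measurement is then bounded on average in a Sobolev space, and quantization errors are uniformly small by compactness. See Appendix~\ref{app:noiseless}.

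\appendix

\section{Classical facts and reductions}

From now on we drop the stars: $S$ and $T$ denote the signal, and $t,t'$ denote posterior samples. We set
\[
R(e)\coloneqq\sup_{r\ge0}\,[\iota(r)-re/4],\qquad\text{so that}\quad f(q)=\alpha\Psi(q)-R(\rho-q).
\]
The function $R$ is nonincreasing and lower semicontinuous. Since $\iota$ is $(\rho/4)$-Lipschitz, $R(\rho)=0$.

\subsection{Classical facts}\label{app:facts}

\para{Gaussian channels} For the inner product $(\cdot,\cdot)$, the covariance of $G$ is $2/d^2$ times the identity. Let $Y'_h=\sqrt h\,T+G$ and $e(h)=\EE|T-\EE[T|Y_h']|^2$. Then \cite{GSV05,PP09}
\begin{equation}\label{eq:immse}
\frac{\rd}{\rd h}I(T;Y'_h)=\frac{d^2}4e(h),\qquad e'(h)=-\frac{d^2}2\EE\|\Cov(T|Y'_h)\|_{\rm HS}^2 .
\end{equation}
We use the first identity for square-integrable $T$ and the second for bounded $T$. Both also hold conditionally on other data. By Bayes' rule, the signal and independent posterior samples are exchangeable (the Nishimori identity).

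\para{Free probability} Consider a bounded deterministic matrix with convergent spectral law, an independent Haar conjugate of another such matrix, and independent GOE and Wishart matrices. They are asymptotically free, and normalized traces of polynomials converge in every $L^p$ \cite{AGZ10,CS06}. The density of $\mu_t$ is at most $1/(\pi\sqrt t)$ \cite{Bia97}. By the Weyl and Hoffman--Wielandt inequalities, $W_\infty(\mu_t,\mu_0)\le2\sqrt t$ and the map $\mu_0\mapsto\mu_t$ is $1$-Lipschitz for $W_2$. For compactly supported $\mu_0$, the free Fisher information $J(t)$ of $\mu_t$ satisfies \cite[I, V]{Voi}
\begin{equation}\label{eq:voi}
J(t)=\frac1t\big\|\tau[\fg\,|\,\fs+\sqrt t\,\fg]\big\|_{L^2(\tau)}^2,\qquad\Sigma(\mu_t)-\Sigma(\mu_{t'})=\frac12\int_{t'}^tJ,
\end{equation}
where $\tau[\cdot|\cdot]$ is the trace-preserving conditional expectation.

\medskip
The next lemma is a form of the Wasserstein continuity of entropy \cite{PW16}.

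\begin{lemma}\label{lem:W2}
Let $\EE|T|^2,\EE|\tilde T|^2\le K$ and $\EE|T-\tilde T|^2\le\eps^2\le1/4$. Then $|\iota_d(r)-\tilde\iota_d(r)|\le Kr\eps$.
\end{lemma}

\begin{proof}
The observation $\sqrt rT+G$ can be realized as the sum of $\sqrt r\tilde T+\sqrt{1-\eps}\,G_1$ and $\sqrt r(T-\tilde T)+\sqrt\eps\,G_2$. Information is subadditive over independent channels, so eq.~\eqref{eq:immse} gives
\[
\iota_d(r)\le\tilde\iota_d\big(r/(1-\eps)\big)+r\eps/4\le\tilde\iota_d(r)+Kr\eps .
\]
Exchange the roles of $T$ and $\tilde T$.
\end{proof}

\subsection{Conditioning the prior}\label{app:cond}

Take $\eps_d\to0$ so slowly that the event
\[
\cA=\big\{W_2(\mu_S,\mu_0)\le\eps_d,\ \big||T|^2-\rho\big|\le\eps_d,\ |b_d|\le\eps_d\big\}
\]
has probability tending to $1$. Conditioning the prior on $\cA$ changes the joint law of the signal, the data and a posterior sample by $o(1)$ in total variation. It changes $\iota_d$ by $o(1)$, by Lemma~\ref{lem:W2} and the uniform integrability of $|T|^2$. For labels in a finite alphabet, it changes $I(T;\cD)$ by at most $\log2+Kn\PP(\cA^c)=o(d^2)$. We use the conditioned prior in Appendices~\ref{app:MI}, \ref{app:MMSE} and~\ref{app:noiseless}, unless stated otherwise.

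Let $\cT_d$ be the set of values of $T$ on $\cA$. Regard $b_d$ as a function of $T$, and write $z(t)=\Tr[Xt]+b_d(t)$.

\begin{lemma}\label{lem:prior}
\begin{itemize}
\item[$(i)$] If $t^1,\dots,t^k\in\cT_d$ are deterministic and $(t^a,t^b)\to Q_{ab}$, then $(z(t^a))_{a\le k}$ converges in law to $\mathcal N(0,2Q)$.
\item[$(ii)$] $\Var g(T)\to0$, uniformly over functions $g$ that are $1$-Lipschitz for $|\cdot|$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Clipping the eigenvalues of $S$ at $\pm M$ moves a point of $\cT_d$ by at most $c_+[\eps_d+(\int(|x|-M)_+^2\rd\mu_0)^{1/2}]$. Apply Assumption~\ref{as:data} to a linear combination of the clipped matrices, and control the remainder by its second moment. Let $M\to\infty$ and use the Cram\'er--Wold theorem.

$(ii)$ Conditioning multiplies a variance by at most $1/\PP(\cA)$, so we may use the original prior. Write $S=O\Lambda O^\top$, with $\Lambda$ ordered and $O$ an independent Haar matrix in $SO(d)$. There is a deterministic diagonal $\Lambda_0$ with $|\Lambda_0|\le K$ and $\EE|\Lambda-\Lambda_0|^2\to0$, so we may replace $\Lambda$ by $\Lambda_0$. The resulting function of $O$ is Lipschitz for the Frobenius norm, with constant $2c_+\|\Lambda_0\|_\op/\sqrt d\le K$. Concentration on $SO(d)$ \cite[Theorem~4.4.27]{AGZ10} bounds its variance by $K/d$.
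\end{proof}

Since $Q_{aa}=\rho>0$, part $(i)$ applies to products of bounded, a.e.\ continuous functions of the $z(t^a)$. It holds along arbitrary sequences in $\cT_d$, and is therefore uniform over $\cT_d$.

\subsection{Quantizing the channel}\label{app:quant}

Call a channel \emph{simple} if its alphabet is finite and each $P(y|\cdot)$ is a.e.\ continuous and bounded away from zero. Let $B$ be a Brownian motion with $\EE B_q^2=2q$. Then $\Psi(q)=I(B_q;Y)$ with $Y\sim P_\out(\cdot|B_\rho)$.

For a simple channel, put $g_y(q,x)=\EE P(y|x+B_\rho-B_q)$. The function
\[
\Psi(q)=H(Y)+\sum_y\EE\,(g_y\log g_y)(q,B_q)
\]
is continuous on $[0,\rho]$. It\^o's formula gives $\Psi'(q)=\sum_y\EE[(\partial_xg_y)^2/g_y]$ for $q<\rho$. Both $g_y$ and $\partial_xg_y$ are martingales along $B$, and $(a,b)\mapsto a^2/b$ is convex. Hence $\Psi$ is convex and nondecreasing.

For a general channel, choose nested finite partitions of $\RR$ into intervals that generate the Borel sets, and whose endpoints are not atoms of $Y$. For $\ell\ge2$, let $Y^\ell$ be the cell of $Y$ in the $\ell$-th partition, replaced by a uniform cell with probability $1/\ell$. By Assumption~\ref{as:channel}, this defines a simple channel. For large $\ell$ it is informative, or not even, whenever $P_\out$ is. Denote by $\Psi_\ell$ its function $\Psi$.

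Coarsening $Y^\ell$ to a fixed partition, and then refining that partition, shows that $\Psi_\ell(q)\to\Psi(q)$. The difference $\Psi(q)-\Psi_\ell(q)=I(B_q;Y|Y^\ell)$ is nondecreasing in $q$. Thus
\begin{equation}\label{eq:unif}
\Psi_\ell\to\Psi\quad\text{uniformly on }[0,q]\text{ whenever }\Psi(q)<\infty .
\end{equation}

Now let $Y,Y^\ell,X$ stand for the whole sample, and let $U=T$ or $U=Y_1'=T+G$. The pair $(Y_\mu,Y_\mu^\ell)$ depends on all other variables only through $Z_\mu$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
I(U;Y|Y^\ell,X)\le\sum_{\mu\le n}I\big(U,X,(Z_\nu)_{\nu\neq\mu};Y_\mu\,\big|\,Y^\ell_\mu\big)\le n\,I(Z_1;Y_1|Y_1^\ell).
\end{equation}
By Lemma~\ref{lem:prior}$(i)$, $I(Z_1;Y_1^\ell)\to\Psi_\ell(\rho)$. Under Assumption~\ref{as:finite} we conclude that
\begin{equation}\label{eq:loss}
\lim_{\ell\to\infty}\limsup_{d\to\infty}I(Z_1;Y_1|Y_1^\ell)=0 .
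\end{equation}
This also holds for the conditioned prior, since conditioning multiplies this information by at most $1/\PP(\cA)$.

\begin{remark}\label{rem:source}
The channels of \cite{XMZK25} are $Y=\varphi(Z,a)+\sqrt\Delta\,\xi$, with $\Delta>0$, $\varphi(\cdot,a)$ a.e.\ continuous for almost every $a$, and a bounded moment of order larger than $2$. They satisfy Assumption~\ref{as:channel} by Fubini's theorem. The label $Y_1$ converges in law and in second moment. Lower semicontinuity of the relative entropy to a Gaussian then shows that the $\limsup$ of its differential entropy is at most that of the limit. The entropy of $P_\out(\cdot|z)$ is bounded below, and is lower semicontinuous at a.e.\ $z$ by Fatou's lemma. Subtracting the two entropies gives Assumption~\ref{as:finite}.
\end{remark}

\section{Proof of Theorem~\ref{thm:MI}}\label{app:MI}

We first take a simple channel. Let $\cD_{k,h}$ consist of the first $k$ pairs $(X_\mu,Y_\mu)$ and of $Y_h'=\sqrt h\,T+G$, where $k\le Kd^2$. Denote the posterior average by $\langle\cdot\rangle$, and set
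\[
Q=(T,t),\qquad e_k(h)=\EE|T|^2-\EE\langle Q\rangle,\qquad u(k,h)=d^{-2}I(T;\cD_{k,h}).
\]
Then $e_k$ is the MMSE, it is nonincreasing, and $\partial_hu=e_k/4$. Variances are taken under $\EE\langle\cdot\rangle$.

\subsection{Concentration of the overlap}

\begin{lemma}\label{lem:overlap}
For every $H>0$, $\sup_k\int_0^H\Var Q\,\rd h\to0$.
\end{lemma}

\begin{proof}
For $a$ in a bounded interval of $\RR$, let
\[
F(a)=\frac1{d^2}\log\int\PP(T\in\rd t)\prod_{\mu\le k}P(Y_\mu|z_\mu(t))\,\exp\Big\{\frac{d^2}2\Big[a(G,t)+a^2(T,t)-\frac{a^2}2|t|^2\Big]\Big\}.
\]
The corresponding Gibbs measure is the posterior at $h=a^2$.

\emph{Concentration of $F$.} Given $T$, the pairs $(X_\mu,Y_\mu)$ are independent, and changing one of them changes $F$ by at most $K/d^2$. Also, $F$ is $K$-Lipschitz in $G$. The Efron--Stein and Gaussian Poincar\'e inequalities give $\Var(F|T)\le K/d^2$.

Let $g(t_0)=\EE[F|T=t_0]$. For $t_0,t_1\in\cT_d$, use the same $X_\mu$ and $G$ and couple the labels maximally. This gives
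\[
|g(t_0)-g(t_1)|\le K|t_0-t_1|+K\sum_y\EE\big|P(y|z(t_0))-P(y|z(t_1))\big|.
\]
Approximate each $P(y|\cdot)$ within $\eta$ in $L^1(\mathcal N(0,2\rho))$ by a bounded Lipschitz function. By Lemma~\ref{lem:prior}$(i)$ and Assumption~\ref{as:data}, the right side is at most $K_\eta|t_0-t_1|+K\eta+o(1)$. So $g$ is within $K\eta+o(1)$ of the Lipschitz function $\inf_{t_1\in\cT_d}[g(t_1)+K_\eta|\cdot-t_1|]$. Lemma~\ref{lem:prior}$(ii)$ now shows that $v_d\coloneqq\sup_{k,a}\Var F(a)\to0$.

\emph{From $F$ to $Q$.} Let $L=\frac12(G,t)+a[(T,t)-|t|^2/2]$. Then
\[
F'=\langle L\rangle,\qquad F''=d^2\big(\langle L^2\rangle-\langle L\rangle^2\big)+O(1).
\]
For bounded $\phi=\phi(T,t)$, Gaussian integration by parts gives
\[
\EE\langle\phi L\rangle=a\,\EE\big\langle\phi\,[Q-\tfrac12(t,t')]\big\rangle .
\]
Taking $\phi=1$ shows that $\EE F'$ is bounded. Now take $\phi=Q-\EE\langle Q\rangle$ and $a\ge0$. Since $(t,t')$ has the law of $Q$, we obtain $\Cov(Q,L)\ge\frac a2\Var Q$. Hence $a^2\Var Q\le4\Var L$.

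Integrating $\EE F''$ gives $\int_0^{\sqrt H}\EE[\langle L^2\rangle-\langle L\rangle^2]\,\rd a\le K/d^2$. The function $F+Ka^2$ is convex. Writing $\bar F$ for its mean, we have for $\eta\in(0,1)$
\[
|F'(a)-\EE F'(a)|\le\bar F'(a+\eta)-\bar F'(a-\eta)+\frac1\eta\sum_{a'\in\{a,a\pm\eta\}}|F(a')-\EE F(a')| .
\]
As $\bar F'$ is bounded and monotone, $\int_0^{\sqrt H}\Var\langle L\rangle\,\rd a\le K(\eta+v_d/\eta^2)$. Thus $\int_0^{\sqrt H} a^2\Var Q\,\rd a\to0$ uniformly in $k$. The lemma follows because $Q$ is bounded.
\end{proof}

\subsection{Adding one sample}

Let $D_k(h)=d^2[u(k+1,h)-u(k,h)]$ and $j(e)=\Psi(\rho)-\Psi((\rho-e)_+)$. The function $j$ is continuous, concave and nondecreasing on $[0,\infty)$, and $j(0)=0$. With $X=X_{k+1}$, the predictive probabilities of the next label are $\pi_y=\langle P(y|z(t))\rangle$.

\begin{lemma}\label{lem:cavity}
If $Q\to q$ in probability along a sequence $(k,h)=(k_d,h_d)$, then $D_k(h)\to j(\rho-q)$. Consequently $\sup_k\int_0^H|D_k(h)-j(e_k(h))|\,\rd h\to0$.
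\end{lemma}

\begin{proof}
We have $q\in[0,\rho]$, since $\EE\langle Q\rangle=\EE|\langle t\rangle|^2$. Write $\EE\pi_y^p=\EE\langle\prod_{a\le p}P(y|z(t^a))\rangle$, with $p$ posterior samples that are independent of $X$. Their pairwise overlaps tend to $q$. Lemma~\ref{lem:prior}$(i)$ gives $\EE\pi_y^p\to\EE g_y(q,B_q)^p$. Approximating $x\log x$ uniformly on $[0,1]$ by polynomials, we get
\[
D_k(h)=H(Y_{k+1}|X,\cD_{k,h})-H(Y_{k+1}|Z_{k+1})\to H(Y|B_q)-H(Y|B_\rho)=j(\rho-q).
\]
By compactness, $D_k(h)-j(e_k(h))\to0$ along any sequence on which $\Var Q\to0$. Both terms are bounded, so Lemma~\ref{lem:overlap} gives the second claim.
\end{proof}

\subsection{Interpolation}

\begin{proposition}\label{prop:simple}
For a simple channel and every $h\ge0$,
\[
u(n,h)\to U(\alpha,h)\coloneqq\min_{e\in[0,\rho]}\big[\alpha j(e)+R(e)+he/4\big].
\]
\end{proposition}

\begin{proof}
Fix $\eps>0$ and a bounded nonincreasing function $p\ge0$. Draw $h_n$ uniformly in $[h,h+\eps]$, and define backwards
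\[
\bar e_k=e_k(h_{k+1}),\qquad p_k=p(\bar e_k),\qquad h_k=h_{k+1}+4p_k/d^2 .
\]
The map $h_{k+1}\mapsto h_k$ is the identity plus a nondecreasing function. Each $h_k$ therefore has density at most $1/\eps$, on an interval bounded independently of $d$. By Lemma~\ref{lem:cavity}, $\EE|D_k(h_{k+1})-j(\bar e_k)|\to0$ uniformly in $k$. Telescoping, and using $u(0,\cdot)=\iota_d$, we obtain
\begin{equation}\label{eq:sum}
\EE\,u(n,h_n)=\EE\Big[\iota(h_0)+\sum_{k<n}\Big(\frac{j(\bar e_k)}{d^2}-\frac14\int_{h_{k+1}}^{h_k}e_k\Big)\Big]+o(1).
\end{equation}
The left side is within $K\eps$ of $u(n,h)$. Let $j'$ denote the right derivative of $j$.

\emph{Upper bound.} Fix $e\in(0,\rho]$ and take the constant function $p=j'(e)$. Then $h_k$ is a translate of $h_{k+1}$, so $\EE[\bar e_k-e_k(h_k)]\le Kp/(\eps d^2)$. We may thus replace $\frac14\int e_k$ by $p\bar e_k/d^2$ in eq.~\eqref{eq:sum}. Concavity gives $j(\bar e_k)-p\bar e_k\le j(e)-pe$, and by definition $\iota(h_0)\le R(e)+h_0e/4$. Hence
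\[
\limsup u(n,h)\le\alpha j(e)+R(e)+he/4+K\eps .
\]
The case $e=0$ follows by letting $e\downarrow0$.

\emph{Lower bound.} Take $p=\min(j',P)$, and let $\eta_P=\sup_{e\ge0}[j(e)-Pe]$, which tends to $0$ as $P\to\infty$. For every $e\geq0$,
\[
j(\bar e_k)-p_k\bar e_k\ge j(e)-p_ke-\eta_P .
\]
Indeed, this follows from concavity if $p_k=j'(\bar e_k)$. Otherwise $p_k=P$, the left side is nonnegative, and the right side is nonpositive. Moreover $\frac14\int_{h_{k+1}}^{h_k}e_k\le p_k\bar e_k/d^2$. The bracket in eq.~\eqref{eq:sum} is therefore at least
\[
\iota(h_0)-(h_0-h_n)e/4+(n/d^2)(j(e)-\eta_P).
\]
Choose $e\in[0,\rho]$ such that $e/4$ is a supergradient of $\iota$ at $h_0$. Then $\iota(h_0)-h_0e/4=R(e)$, and we get $\liminf u(n,h)\ge U(\alpha,h)-\alpha\eta_P-K\eps$. Let $P\to\infty$ and $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MI}]
Since $U(\alpha,0)=\alpha\Psi(\rho)-\max f$, the theorem holds for simple channels. By Appendix~\ref{app:cond}, this is also true for the original prior. Apply it to $Y^\ell$ and let $\ell\to\infty$. The left side converges by eqs.~\eqref{eq:chain} and~\eqref{eq:loss} with $U=T$, and the right side by eq.~\eqref{eq:unif}.
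\end{proof}

\section{Anisotropic denoising: proof of Theorem~\ref{thm:den}}\label{app:den}

Two priors with the same $\mu_0$ can be coupled with common eigenvectors and ordered eigenvalues. By Lemma~\ref{lem:W2}, we may therefore choose a convenient one. In case $(b)$ we take $S=W^\top W/m$, with $W\in\RR^{m\times d}$ standard Gaussian and $m/d\to\kappa$. In the other cases, when $\mu_0$ has compact support, we take a Haar conjugate of a bounded deterministic matrix.

Let $e_d(r)$ be the MMSE of $T$ given $Y'=\sqrt rT+G$. Polynomials in $(Y',C)$ are estimators, so asymptotic freeness gives
\begin{equation}\label{eq:polyupper}
\limsup_de_d(r)\le\cE(r).
\end{equation}

\subsection{Invariant and Wishart priors}

In cases $(a)$ and $(b)$, the law of $T$ is proportional to $e^{d^2(A,t)/2}P^\circ(\rd t)$ for an invariant measure $P^\circ$. In case $(a)$, $A=0$ and $P^\circ=P_0$. In case $(b)$, $A=-(m/d)C^{-1}$ and $P^\circ$ is the image of Lebesgue measure under $W\mapsto W^\top W/m$. This remains valid when $m<d$.

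Fix $r>0$ and put $M=Y'/\sqrt r+A/r$. Its limit $\fm$ is $\ft+\fg/\sqrt r$ in case $(a)$, and $\ft+\fg/\sqrt r-\kappa\fc^{-1}/r$ in case $(b)$. The law $\nu$ of $\fm$ has compact support and a bounded density. Write $\tau[\ft|\fm]=\chi(\fm)$.

\begin{lemma}\label{lem:tilt}
In case $(b)$, and in case $(a)$ with compact support, $e_d(r)\to\rho-\int\chi^2\rd\nu=\cE(r)$.
\end{lemma}

\begin{proof}
The posterior is proportional to
\[
\exp\Big\{\frac{d^2r}2(M,t)-\frac{d^2r}4|t|^2\Big\}P^\circ(\rd t).
\]
Its mean $\hat T$ is thus the gradient of a finite, smooth, convex and invariant function of $M$. Equivariance under sign changes shows that $\hat T$ is diagonal in an eigenbasis of $M$. Let $\lambda_i$ and $\chi_i$ be the corresponding eigenvalues of $M$ and $\hat T$. Monotonicity of the gradient, applied to $M$ and to the matrix with $\lambda_i$ and $\lambda_j$ swapped, gives $(\chi_i-\chi_j)(\lambda_i-\lambda_j)\ge0$.

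The $\lambda_i$ are a.s.\ distinct. Order them increasingly, and let $\Lambda_d$ and $\Xi_d$ be the step functions on $(0,1)$ equal to $\lambda_i$ and $\chi_i$ on $((i-1)/d,i/d]$. Both are nondecreasing. The function $\Lambda_d$ converges in probability, in every $L^p(0,1)$ with $p<\infty$, to the quantile function $\Lambda$ of $\nu$. By Jensen's inequality, $\EE\int\Xi_d^4\le\EE\tr T^4\le K$. Helly's theorem shows that nondecreasing functions bounded in $L^4$ form a precompact subset of $L^2$. So $\Xi_d$ is tight in $L^2(0,1)$.

For a polynomial $p$, asymptotic freeness gives
\[
\int_0^1\Xi_d\,p(\Lambda_d)=\EE\big[(T,p(M))\,\big|\,Y'\big]\to\tau(\ft\,p(\fm))=\int_0^1\chi(\Lambda)\,p(\Lambda)\qquad\text{in }L^1 .
\]
Since $\Lambda$ is bounded and strictly increasing, the functions $p(\Lambda)$ are dense in $L^2(0,1)$. Hence $\Xi_d\to\chi(\Lambda)$ in probability in $L^2$, and $\EE|\hat T|^2\to\int\chi^2\rd\nu$. This proves the convergence. The limit equals $\|\ft-\chi(\fm)\|_{L^2(\tau)}^2$, which is at least $\cE(r)$ because $\fm$ lies in the algebra generated by $\sqrt r\,\ft+\fg$ and $\fc$. Eq.~\eqref{eq:polyupper} gives equality.
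\end{proof}

By eq.~\eqref{eq:immse} and dominated convergence, $\iota_d(r)\to\frac14\int_0^r\cE$ in both cases.

\para{Case $(a)$} Eq.~\eqref{eq:voi} gives $\cE(r)=1/r-J(1/r)/r^2$, and shows that the stated expression is a primitive of $\cE/4$. This expression equals $\frac12\Sigma(\text{law of }\sqrt r\,\fs+\fg)+\frac18$. The functional $\Sigma$ is weakly continuous on laws with uniformly bounded densities and second moments, and $\Sigma(\sigma_1)=-1/4$. The expression therefore vanishes as $r\to0$, which proves $(a)$ for compact support. The same continuity, together with Lemma~\ref{lem:W2}, extends the formula to every $\mu_0$ by truncation.

\para{Case $(b)$} Write $T=m^{-1}\sum_kv_kv_k^\top$ with $v_k\sim\mathcal N(0,C)$. Let $\Gamma=(\zeta-M)^{-1}$ with $\im\zeta$ large, and $\gamma_k=\tau(\fc^k(\zeta-\fm)^{-1})$. For continuous $\phi$, we have in probability
\[
\frac1{\sqrt r}\tr[\phi(C)G\Gamma]=\frac{\gamma_0}r\tr[\phi(C)\Gamma]+o(1),\qquad\tr[\phi(C)T\Gamma]=\theta\tr[\phi(C)C\Gamma]+o(1).
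\]
The first relation is Gaussian integration by parts. For the second, let $\Gamma_k$ be the resolvent with $v_k$ removed. Use
\[
v_k^\top\Gamma=\frac{v_k^\top\Gamma_k}{1-v_k^\top\Gamma_kv_k/m}
\]
and the concentration of Gaussian quadratic forms, which gives $v_k^\top\Gamma_kv_k/m\to\gamma_1/\kappa$.

Inserting both relations in $\tr[\phi(C)(\zeta-M)\Gamma]=\tr\phi(C)$ yields
\[
\tau\Big[\phi(\fc)\Big(\zeta+\frac\kappa{r\fc}-\frac{\gamma_0}r-\theta\fc\Big)(\zeta-\fm)^{-1}\Big]=\tau[\phi(\fc)].
\]
Taking $\phi(c)=c^k/(\zeta+\kappa/(rc)-\gamma_0/r-\theta c)$ gives eq.~\eqref{eq:gamma}. For large $|\zeta|$ these equations define a contraction near $(0,0)$, so they determine $\gamma_0,\gamma_1$. Finally, the measure $\chi\,\rd\nu$ has Stieltjes transform $\tau(\ft(\zeta-\fm)^{-1})=\theta\gamma_1=\kappa(\theta-1)$. Stieltjes inversion gives $\rd\nu=\pi^{-1}|\im\gamma_0|\,\rd\lambda$ and $\chi=\kappa\im\theta/\im\gamma_0$. Eq.~\eqref{eq:wishart} now follows from Lemma~\ref{lem:tilt}.

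\subsection{Convex potentials}

\para{Smoothing the potential} Write $\cV=ax^2+\cV_0$ with $a>0$ and $\cV_0$ convex. Replacing $\cV_0$ by its Moreau envelopes gives strongly convex potentials $\cV_k\uparrow\cV$, $k\ge1$, with Lipschitz derivatives. The ensemble $S^k\sim e^{-d\Tr\cV_k}$ satisfies Assumption~\ref{as:prior}, with limit the equilibrium measure $\mu^k$ of $\cV_k$. The measures $\mu^k$ and $\mu_0$ have compact support \cite[Sections~2.6 and~4.4]{AGZ10}.

The functionals $\int\cV_k\rd\mu-\frac12\Sigma(\mu)$ increase with $k$ and have weakly compact level sets. So $\mu^k\to\mu_0$ weakly, and the minima converge. After subtracting $\frac a2\int x^2\rd\mu$, the functionals are still increasing and lower semicontinuous. This forces $\limsup_k\int x^2\rd\mu^k\le\int x^2\rd\mu_0$, whence $W_2(\mu^k,\mu_0)\to0$. We can therefore couple $T^k=C^{1/2}S^kC^{1/2}$ with $T$ so that
\[
\eta_k^2\coloneqq\limsup_d\EE|T-T^k|^2\to0\qquad(k\to\infty).
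\]

Let $\hat T^k(y)$ be the posterior mean for the prior of $T^k$, and $e_d^k(r)$ its MMSE. This prior is log-concave. The Brascamp--Lieb inequality bounds the posterior covariance by $2/(d^2r)$, so $\hat T^k$ is $r^{-1/2}$-Lipschitz. With $Y'=\sqrt rT+G$, it follows that
\begin{equation}\label{eq:transfer}
\big(\EE|T-\hat T^k(Y')|^2\big)^{1/2}\le e_d^k(r)^{1/2}+2\eta_k+o(1).
\end{equation}

\para{Langevin approximation} We show that the left side of eq.~\eqref{eq:transfer} has $\liminf$ at least $\cE(r)^{1/2}$. The posterior law of $S^k$ at the observation $Y'$ is stationary for
\[
\rd s=-\Big[\cV_k'(s)+\frac r2CsC-\frac{\sqrt r}2C^{1/2}Y'C^{1/2}\Big]\rd v+\rd G_v,
\]
where $G_v$ is a Brownian motion with $G_1\sim\GOE(d)$. The bracket is Lipschitz and strongly monotone for $|\cdot|$, with constants independent of $d$. Also $\EE|G_v|^2\le2v$.

By synchronous coupling, the process started at $0$ approaches the posterior exponentially fast in $W_2$. The posterior has second moment at most $K(1+|Y'|^2)$. On a fixed time interval, Gr\"onwall's lemma bounds the mean-square error of the Euler scheme by $K(1+|Y'|^2)$ times the step size. Thus, for any $\eta>0$, the average of a fixed number of independent Euler runs, each with a fixed number of steps, gives an estimator within $\eta$ of $\hat T^k(Y')$ in $L^2$, for all $d$.

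This estimator is built from $Y'$, $C^{1/2}$ and finitely many new GOE matrices, by sums, products and applications of $\cV_k'$. With probability tending to $1$, all the matrices involved have bounded operator norm. On that event we may replace $\cV_k'$ and the square root by polynomials, with arbitrarily small error. By asymptotic freeness, the limiting error of the estimator is at least the $L^2(\tau)$ distance from $\ft$ to $W^*(\sqrt r\,\ft+\fg,\fc,\fg_1,\dots,\fg_N)$. The semicircular family $(\fg_i)$ is free from $(\fs,\fc,\fg)$, so it does not change the conditional expectation of $\ft$. This distance is therefore $\cE(r)^{1/2}$.

\para{Conclusion} We have shown that $\cE(r)\le\liminf_de_d^k(r)+K\eta_k$. Fatou's lemma and Lemma~\ref{lem:W2} give $\frac14\int_0^r\cE\le\liminf_d\iota_d(r)+Kr\eta_k$, and we let $k\to\infty$. The reverse inequality follows by integrating eq.~\eqref{eq:polyupper}. \qed

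\section{Proof of Theorem~\ref{thm:MMSE}}\label{app:MMSE}

\subsection{Uniqueness of the maximizer}

For an informative channel, some function $P_\out(A|\sqrt{2\rho}\,\cdot)$ has a nonzero Hermite coefficient of positive degree. Then $Y$ and $B_q$ are dependent, and $\Psi(q)>0$ for $q>0$. Since $\Psi$ is convex and $\Psi(0)=0$, it is strictly increasing. The convex function $\alpha\mapsto\max f$ is differentiable outside a countable set. At a point of differentiability, its derivative equals $\Psi(q)$ for every maximizer $q$. The maximizer is then unique.

\subsection{An upper bound on the overlap}

\begin{lemma}\label{lem:upper}
For any channel, let $\hat T_h=\EE[T|\cD_{n,h}]$. For all $q\ge0$ and $\eps>0$,
\[
\EE(|Q_d|-q)_+\le\frac1\eps\int_0^\eps\EE\big(|\hat T_h|^2-q\big)_+\rd h+o(1).
\]
\end{lemma}

\begin{proof}
Take two copies $(T^a,\hat T_h^a)$, $a=1,2$, of $(T,\hat T_h)$, conditionally independent given $\cD$. Then $Q_d$ has the law of
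\[
(T^1,T^2)=(\hat T_h^1,\hat T_h^2)+(T^1-\hat T^1_h,T^2)+(\hat T_h^1,T^2-\hat T_h^2).
\]
The first term is at most $(|\hat T^1_h|^2+|\hat T_h^2|^2)/2$ in absolute value. The other two have second moment at most $K\,\EE\|\Cov(T|\cD_{n,h})\|_{\rm HS}$. By eq.~\eqref{eq:immse}, the integral of this quantity over $[0,\eps]$ tends to $0$.
\end{proof}

\subsection{Simple channels}

Suppose that the channel is simple and informative, and that $f$ has a unique maximizer $q^\star$. Derivatives of convergent concave functions converge almost everywhere. By Proposition~\ref{prop:simple}, $e_n(h)\to\rho-q(h)$ for a.e.\ $h$, where $q(h)$ maximizes $f(q)+hq/4$. Since $|\hat T_h|^2=\langle(t,t')\rangle$, Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:qh}
\int_0^1\EE\big||\hat T_h|^2-q(h)\big|\,\rd h\le\int_0^1\EE\langle|Q-q(h)|\rangle\,\rd h\to0 .
\end{equation}
As $h\downarrow0$ we have $q(h)\to q^\star$. By Lemma~\ref{lem:upper}, every limit in law $Q_\infty$ of $Q_d$ satisfies $|Q_\infty|\le q^\star$.

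By exchangeability of the samples, $D_k(0)$ is nonincreasing in $k$. Proposition~\ref{prop:simple} then gives $D_n(0)\to\partial_\alpha U(\alpha,0)=j(\rho-q^\star)$. By eq.~\eqref{eq:qh}, we can also choose $h_d\to0$ such that $Q\to q^\star$ in probability under $\cD_{n,h_d}$. Lemma~\ref{lem:cavity} shows that $D_n(0)-D_n(h_d)\to0$.

This difference is the mean relative entropy between the predictive laws $(\pi_y)$ with and without $Y'_{h_d}$. By Pinsker's inequality, $\EE\pi_y^2$ has the same limit in both cases. Let $a_{y,k}$ be the normalized Hermite coefficients of $P(y|\sqrt{2\rho}\,\cdot)$. Computing the two limits with Lemma~\ref{lem:prior}$(i)$ and Mehler's formula, we find
\[
\sum_{k\ge1}a_{y,k}^2\,\rho^{-k}\,\EE\big[(q^\star)^k-Q_\infty^k\big]=0 .
\]
Every term is nonnegative, so $Q_\infty^k=(q^\star)^k$ a.s.\ whenever $a_{y,k}\ne0$. Such a $k\ge1$ exists for some $y$, and it can be taken odd if the channel is not even. Hence $|Q_d|\to q^\star$, and $Q_d\to q^\star$ if the channel is not even.

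\subsection{General channels}\label{app:general}

We use only the following two properties.
\begin{itemize}
\item[(S1)] $\lim_\ell\limsup_d\,d^{-2}I(Y_1';Y|Y^\ell,X)=0$.
\item[(S2)] As $(\alpha',h,\ell)\to(\alpha,0,\infty)$, all maximizers of $\alpha'\Psi_\ell(q)-R(\rho-q)+hq/4$ tend to $q^\star$.
\end{itemize}
Under Assumption~\ref{as:finite}, (S1) follows from eqs.~\eqref{eq:chain} and~\eqref{eq:loss}. Property (S2) follows from eq.~\eqref{eq:unif} and the upper semicontinuity of $f$.

Let $\hat T_h^\ell$ be the posterior mean with quantized labels. Eq.~\eqref{eq:immse} and the Pythagorean theorem give
\[
\frac{d^2}4\int_0^1\EE|\hat T_h-\hat T_h^\ell|^2\rd h=I(T;Y'_1|Y^\ell,X)-I(T;Y_1'|Y,X)=I(Y_1';Y|Y^\ell,X).
\]
By (S1), we may replace $\hat T_h$ by $\hat T^\ell_h$ in Lemma~\ref{lem:upper}. Let $d\to\infty$, then $\ell\to\infty$, then $\eps\to0$. Eq.~\eqref{eq:qh} and (S2) give $\EE(|Q_d|-q^\star)_+\to0$.

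For the lower bound, note that $\EE Q_d$ and $\EE Q_d^2$ are the mean squared norms of $\EE[T|\cD]$ and $\EE[T\otimes T|\cD]$. They can only decrease if we keep $\lfloor\alpha'd^2\rfloor$ samples, with $\alpha'<\alpha$, and quantize them. Choose $\alpha'$ outside the countably many exceptional values of the informative channels $Y^\ell$. The result for simple channels and (S2) give $\liminf\EE Q_d^2\ge(q^\star)^2$. If the channel is not even, they also give $\liminf\EE Q_d\ge q^\star$.

This proves the claims on $Q_d$, because $Q_d\ge0$ when $S\succeq0$. They pass to the original prior by Appendix~\ref{app:cond}. Finally $\MMSE_d=\EE|T|^2-\EE Q_d$, and $Q_d$ is uniformly integrable since $|T|^2$ is. \qed

\section{Noiseless observations: proof of Theorem~\ref{thm:noiseless}}\label{app:noiseless}

\subsection{Growth of the denoising term}

\begin{lemma}\label{lem:growth}
As $e\downarrow0$, $R(e)/\log(1/e)\to\alpha_\PR/2$.
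\end{lemma}

\begin{proof}
In an eigenbasis of $C$, each entry of $S$ is observed at a signal-to-noise ratio between $rc_-^2$ and $rc_+^2$. Hence $\iota^0(rc_-^2)\le\iota(r)\le\iota^0(rc_+^2)$, where $\iota^0$ is the function of Theorem~\ref{thm:den}$(a)$.

Take independent couplings $(x,y)$ and $(x',y')$ of $\mu_0$ and $\mu_t$, with $|x-y|,|x'-y'|\le2\sqrt t$. The bound on the density of $\mu_t$ gives $\PP(|y-y'|\le s\sqrt t)\le s$. As $t\downarrow0$, it follows that
\[
\frac{\log|y-y'|}{\log t}\to\frac12\mathbf 1\{x=x'\}\qquad\text{in probability}.
\]
The same bound and the second moments give uniform integrability. Thus $\Sigma(\mu_t)/\log t\to\frac12-\alpha_\PR$, and $\iota(r)/\log r\to\alpha_\PR/2$.

The lower bound on $R(e)$ follows by taking $r=1/e$. For the upper bound, use $\iota(r)\le(\alpha_\PR/2+\eta)\log(1+r)+K_\eta$, valid for every $\eta>0$.
\end{proof}

\subsection{Posterior samples stay apart}

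Let $\omega(A)$ be the distance, for $|\cdot|$, from a symmetric matrix $A$ to the symmetric matrices of rank at most $3$. Both laws of $X$ satisfy
\begin{equation}\label{eq:char}
\EE|\Tr[XA]|^p\le K_p|A|^p\quad(p\ge2),\qquad\big|\EE e^{i\xi\Tr[XA]}\big|\le\frac1{1+\xi^2\omega(A)^2}.
\end{equation}
The first bound is Gaussian hypercontractivity. For the GOE, the characteristic function is $e^{-\xi^2|A|^2}$. In the rank-one case its modulus is $\prod_i(1+4\xi^2\lambda_i^2/d)^{-1/4}$, where the $\lambda_i$ are the eigenvalues of $A$. Order the $\lambda_i^2$ decreasingly and group the indices modulo $4$. Each group has $\sum\lambda_i^2/d\ge\omega(A)^2/4$, which proves eq.~\eqref{eq:char}. In particular, the density of $\Tr[XA]$ is at most $1/(2\omega(A))$.

\begin{lemma}[Small balls]\label{lem:ball}
Let $0<\beta<\alpha_\PR$, and let $T,T'$ be independent samples from the conditioned prior. For all large $d$, and simultaneously for all $\eps\in(0,1]$,
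\[
\PP\big(\omega(T-T')\le\eps\big)\le K^{d^2}\eps^{\beta d^2}.
\]
\end{lemma}

\begin{proof}
The best rank-$3$ approximation of $T-T'$ has norm at most $K$. Such matrices have an $\eps$-net of size $(K/\eps)^{3d+3}$, and this factor is absorbed by slightly increasing $\beta$. It therefore suffices to prove the same bound for $\PP(|O\Lambda O^\top-A|\le\eps)$. Here $O$ is Haar distributed, $A$ is any fixed matrix, and $\Lambda$ is any fixed diagonal matrix with $W_2(\mu_\Lambda,\mu_0)\le\eps_d$.

Choose $g,M>0$ such that $\mu_0^{\otimes2}\{|x-y|>g,\ |x|<M,\ |y|<M\}>2\beta$. For large $d$, there are $N\ge\beta d^2$ pairs $i<j$ such that $(\lambda_i,\lambda_j)$ lies in this open set. Let $\mathcal B$ be the $N$-dimensional space of antisymmetric matrices supported on these pairs and their transposes.

For $B\in\mathcal B$, put $S_B=e^B\Lambda e^{-B}$. The differential of this map at $0$ is $\dot B\mapsto[\dot B,\Lambda]$, and $|[\dot B,\Lambda]|\ge g|\dot B|$. Only eigenvalues in $(-M,M)$ are involved. So for $\|B\|_\op\le c\le1$, the differential at $B$ differs from the one at $0$ by at most $KMc$. For a small constant $c$, we deduce that
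\[
|S_B-S_{B'}|\ge\frac g2|B-B'|\qquad\text{whenever }\|B\|_\op,\|B'\|_\op\le c .
\]

Let $B\in\mathcal B$ have independent $\mathcal N(0,\sigma^2/d)$ coordinates. For a small constant $\sigma$, the event $\|B\|_\op\le c$ has probability at least $1/2$, and we condition on it. Multiplying the maximal density by the volume shows that a ball of radius $\eps$ has probability at most $2(K\eps^2d^2/N)^{N/2}\le(K\eps)^N$. If $B$ is independent of $O$, then $Oe^B$ is Haar distributed. Therefore
\[
\PP(|O\Lambda O^\top-A|\le\eps)=\PP(|S_B-O^\top AO|\le\eps).
\]
Given $O$, the last event confines $B$ to a ball of radius $4\eps/g$, which proves the lemma.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $\alpha<\alpha_\PR$, and let $t,t'$ be independent posterior samples given $\cG=\big((X_\mu,Z_\mu)_{\mu\le n},Y_1'\big)$. For all large $d$, $\EE\,\omega(t-t')^{-2}\le K$.
\end{lemma}

\begin{proof}
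Replace $Z_\mu$ by $y_\mu=Z_\mu+\sqrt\Delta\,\xi_\mu$, with $\Delta\in(0,1]$. It suffices to prove a bound uniform in $\Delta$. Indeed, realize the noises as Brownian motions at time $\Delta$. At fixed $d$, martingale convergence shows that the law of $(t,t')$ converges weakly as $\Delta\downarrow0$, and $\omega^{-2}$ is lower semicontinuous.

Let $L(o|t)$ be the likelihood of $o=(y,Y_1')$ given $X$, with respect to the product of Lebesgue measure and the GOE law. Let $\Omega_\eps=\{\eps/2<\omega(t-t')\le\eps\}$. With integrals taken against the prior, set
\[
p(o)=\int L(o|t),\qquad\Pi(o)=\iint_{\Omega_\eps}L(o|t)L(o|t').
\]
Then $\PP(\Omega_\eps)=\EE_X\int\Pi/p\,\rd o$. Since $\Pi\le p^2$, we have $\Pi/p\le\min(p,\sqrt\Pi)$.

Fix $(t,t')\in\Omega_\eps$. Integrating $L(o|t)L(o|t')$ over $Y'_1$ gives the factor $e^{d^2(t,t')/2}\le K^{d^2}$. Integrating over $(X_\mu,y_\mu)$ gives the density at $0$ of $z(t)-z(t')+\sqrt{2\Delta}\,\xi$, which is at most $1/\eps$ by eq.~\eqref{eq:char}. Lemma~\ref{lem:ball} then yields
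\[
\EE_X\int\Pi\,\rd o\le K^{d^2}\eps^{\beta d^2-n}.
\]

Choose $\beta<\alpha_\PR$ and $\gamma\in(0,1)$ with $(1+\gamma)\alpha<\beta-\gamma$. The ball $\|y\|_2\le\eps^{-\gamma}\sqrt n$ has volume at most $(K\eps^{-\gamma})^n$. Its complement has probability at most $K\eps^3$, by eq.~\eqref{eq:char} with $p=3/\gamma$. Use $\Pi/p\le p$ outside the ball. Inside it, use $\Pi/p\le\sqrt\Pi$ and the Cauchy--Schwarz inequality. We obtain
\[
\PP(\Omega_\eps)\le K\eps^3+(K\eps^\gamma)^{d^2/2}.
\]
For large $d$ and $\eps$ below a fixed constant, this is at most $K\eps^3$. The law of $(t,t')$ is absolutely continuous with respect to the product prior, so $\omega(t-t')>0$ a.s. Summing over dyadic $\eps$ concludes the proof.
\end{proof}

\subsection{Quantization of exact labels}

\begin{lemma}\label{lem:S1}
If $\alpha<\alpha_\PR$, then \textup{(S1)} holds for every channel satisfying Assumption~\ref{as:channel}.
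\end{lemma}

\begin{proof}
Let $(X,Z,Y,Y^\ell)$ be a new sample. By the first inequality in eq.~\eqref{eq:chain}, it suffices to show that $I(\cG,X;Y|Y^\ell)\to0$ as $\ell\to\infty$, uniformly in large $d$.

Let $p$ be the conditional law of $Z$ given $(\cG,X)$. Eq.~\eqref{eq:char} and Lemma~\ref{lem:sep} give
\[
\EE|\hat p(\xi)|^2=\EE\,e^{i\xi(z(t)-z(t'))}\le\frac K{1+\xi^2}.
\]
So $p$ has a density, and $\EE N(p)\le K$ for $N(p)\coloneqq\|p\|_{H^{1/4}}^2+\int z^8p(z)\,\rd z$.

Let $p_0$ be the Cauchy density. Write $pP$ and $pP_\ell$ for the laws of $Y$ and $Y^\ell$ when $Z\sim p$. A conditional mutual information is at most the mean conditional relative entropy to any fixed reference law. Taking the law of $Y$ given $Y^\ell$ under $p_0$ as reference gives
\[
I(\cG,X;Y|Y^\ell)\le\EE\,\Theta_\ell(p),\qquad\Theta_\ell(p)\coloneqq\KL(pP\|p_0P)-\KL(pP_\ell\|p_0P_\ell).
\]
Data processing and Jensen's inequality give $0\le\Theta_\ell(p)\le\KL(p\|p_0)\le K\log(2+N(p))$. It remains to show that $\Theta_\ell\to0$ uniformly on each set $\{N(p)\le L\}$.

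On such a set, the ratios $v=p/p_0$ form a precompact subset of $L^2(p_0)$. Locally this is Rellich's theorem. The tails are controlled by
\[
\int z^4p^2\le\Big(\int p^3\Big)^{1/2}\Big(\int z^8p\Big)^{1/2}
\]
and the embedding $H^{1/4}(\RR)\subset L^3(\RR)$.

Let $\EE_0$ denote expectation when $Z\sim p_0$. Put $\bar v=\EE_0[v(Z)|Y]$ and $v_\ell=\EE_0[v(Z)|Y^\ell]$. Then
\[
\Theta_\ell(p)=\EE_0[\bar v\log\bar v-v_\ell\log v_\ell].
\]
For fixed $v$, approximating $\bar v$ by a function of a fixed partition shows that $v_\ell\to\bar v$ in $L^2$. Conditional expectations are contractions, so this convergence is uniform on precompact sets. Finally, $w\mapsto\EE_0[w\log w]$ is uniformly continuous on $L^2$-bounded sets of nonnegative functions.
\end{proof}

\subsection{End of the proof}

$(i)$ Let $\alpha<\alpha_\PR$. By eq.~\eqref{eq:Psibound} and Lemma~\ref{lem:growth}, $\alpha'\Psi_\ell(q)-R(\rho-q)\to-\infty$ as $q\uparrow\rho$, uniformly in $\ell$ and in $\alpha'$ near $\alpha$. The same holds for $f$. These functions vanish at $q=0$, so for $h\le1$ all the maximizers in (S2) lie in a fixed compact subset of $[0,\rho)$. Eq.~\eqref{eq:unif} then gives (S2), and Lemma~\ref{lem:S1} gives (S1). Appendix~\ref{app:MMSE} now applies without change.

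For a non-exceptional $\alpha$, we get $\liminf\MMSE_d\ge\rho-q^\star>0$. Positivity extends to every $\alpha<\alpha_\PR$, since the MMSE decreases with $n$.

$(ii)$ Given $Y$, the variable $B_\rho$ takes at most $k$ values. Hence $\Psi(q)\ge\frac12\log\frac\rho{\rho-q}-\log k$. Choose $\alpha'\in(\alpha_\PR,\alpha)$ that is non-exceptional for all the informative channels $Y^\ell$, and let $q_\ell$ be the maximizer of $\alpha'\Psi_\ell(q)-R(\rho-q)$. By Lemma~\ref{lem:growth} and eq.~\eqref{eq:unif}, the maximum tends to $+\infty$ with $\ell$. In view of eq.~\eqref{eq:Psibound}, this forces $q_\ell\to\rho$.

The lower bound of Appendix~\ref{app:general} gives $\liminf\EE Q_d^2\ge\rho^2$, and $\liminf\EE Q_d\ge\rho$ if the channel is not even. Since $|Q_d|\le\rho+\eps_d$, the claims follow as in that appendix.

Neither the positivity in $(i)$ nor the conclusion of $(ii)$ involves $\iota$. Every subsequence has a further subsequence along which they hold, so they hold along the full sequence. \qed

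\end{document}
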